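\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{fact}{Fact}
\newcounter{proofno}
\newtheorem{claim}{Claim}[proofno]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Mst}{\mathbf{M}^{\rm st}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Learning by Repetition in Decentralized Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many two-sided matching markets, agents discover the value of a partner only by being matched with that partner. Shah, Ferguson, and Marden showed that such agents can still learn a stable matching without a matchmaker, using stationary policies with limited memory. Their proof rests on stochastic stability and resistance trees. We give a short, self-contained proof of this theorem. Both sides follow one rule: adopt an outcome once it has occurred three times in a row. Under this rule a stable matching, once adopted, is never abandoned, so it is enough to show that one can be reached. The proof also gives an explicit experimentation rate that does not depend on the preferences. Separately, we give a direct proof of the same authors' second theorem, that acceptors can steer trial-and-error proposers to the acceptor-optimal stable matching.
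\end{abstract}

\section{Introduction}

Two-sided matching markets pair students with schools, workers with firms, and clients with contractors. The usual goal in such a market is a \emph{stable} matching, in which no two agents would leave their partners for each other. When a school district collects rankings and assigns seats, the market is \emph{static} and \emph{centralized}, and deferred acceptance produces a stable matching \cite{gs}.

A freelancing platform, by contrast, is \emph{dynamic} and \emph{decentralized}: partnerships form and dissolve with nobody in charge. If agents know their preferences, randomly chosen mutual improvements still lead to stability \cite{rv, ackermann}. But a client and a freelancer typically learn what they are worth to each other only by working together, and each such trial takes them away from their current partners.

One line of work treats this as a multi-armed bandit problem, with learning on one side of the market \cite{liu} or on both \cite{pagare, pokharel, chen}. These methods tolerate noisy utilities, but they accumulate statistics about each potential partner. A second line draws on payoff-based learning in games \cite{young09, marden}, where an agent remembers little more than a baseline action and occasionally experiments. Policies of this kind were developed for one-sided learning in \cite{etesami, sfm1}. Shah, Ferguson, and Marden \cite{sfm} then proved that they exist for two-sided learning as well.

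The main obstacle is that an agent left alone cannot tell whether its partner is experimenting or has gone for good. In \cite{sfm}, a few badly timed experiments can destroy a stable matching. The proof must therefore compare the rates at which stable matchings are entered and left. It does so by computing resistances, invoking the theorems of Young \cite{young93} and of Roth and Vande Vate \cite{rv}, and rewiring spanning trees.

This paper asks whether \textbf{the policies can be chosen so that no comparison of rates is needed}. We show that they can (Theorem~\ref{thm:sm}). If an agent may experiment only immediately after receiving its baseline outcome, then partners in a stable matching are never apart for three consecutive timesteps. Three repetitions thus distinguish a departure from an experiment without error, and the main theorem of \cite{sfm} follows from four short claims. We also reprove the equilibrium selection result of \cite{sfm} without resistance trees (Theorem~\ref{thm:aosm}). That argument is longer, and Theorem~\ref{thm:sm} does not depend on it.

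Several of our ingredients are known. Baselines, and the confirmation of a change before it is adopted, come from trial-and-error learning \cite{young09, sfm}; repeated play also serves as a signal in \cite{hm}. Convergence is proved by exhibiting a path to an absorbing outcome in \cite{rv}, and similar guarantees hold for aspiration dynamics in which a failed encounter leaves existing matches intact \cite{hamza}. The path we use is that of Ackermann et al.\ \cite{ackermann}, and we include its proof. Our contribution to Theorem~\ref{thm:sm} is the rule that makes such an argument available when every trial disrupts the matching.

\section{Model}

We work in the model of \cite{sfm}, which we recall here.

\subsection{Markets and Matchings}

A market $(\PP, \A, \mathbf{U})$ has a set $\PP$ of $n$ \emph{proposers} and a set $\A$ of $m$ \emph{acceptors}. We write $P$ for a proposer, $A$ for an acceptor, and $i,j,k,\ell$ for agents on either side. Agent $i$ assigns distinct utilities $U_i(j) \in (0,1)$ to the agents $j$ on the other side, and utility $U_i(\emptyset) = 0$ to being unmatched. We write $j \succ_i k$ if $U_i(j) > U_i(k)$, and $j \succeq_i k$ if equality is allowed.

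In a matching $\mu$, the partner of $i$ is $\mu_i$, which may be $\emptyset$. A pair $(P,A)$ \emph{blocks} $\mu$ if $A \succ_P \mu_P$ and $P \succ_A \mu_A$. To \emph{resolve} this pair is to match $P$ with $A$ and leave their former partners unmatched. A matching with no blocking pair is \emph{stable}, and $\Mst$ is the set of stable matchings. Gale and Shapley \cite{gs} showed that some $\mu^* \in \Mst$ satisfies $\mu^*_A \succeq_A \mu_A$ for all $A \in \A$ and $\mu \in \Mst$. This \emph{acceptor-optimal} stable matching appears only in Theorem~\ref{thm:aosm}.

\subsection{Games and Learning}

Each timestep $t = 1, 2, \dots$ has three phases.

\smallskip
\noindent\textbf{Phase 1:} Every proposer approaches one acceptor or nobody.

\smallskip
\noindent\textbf{Phase 2:} Every acceptor $A$ sees the set $S_A^t$ of proposers who approached it and accepts at most one of them.

\smallskip
\noindent\textbf{Phase 3:} The accepted proposals form the matching $\mu^t$, and every agent $i$ observes $U_i(\mu_i^t)$.
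\smallskip

Agents know who is on the other side, but not their own utility functions. A policy is \emph{completely uncoupled} if it uses only the agent's own actions and observed utilities and, for an acceptor, the proposals it has received. Note that an agent can infer $\mu_i^t$ from its action and utility.

Footnote 2 of \cite{sfm} stresses that the problem is interesting only for stationary policies with limited memory, and we keep this restriction. Each policy below stores a constant number of names and utilities and uses no clock. Initial states are arbitrary, with the convention that a utility stored alongside a partner is the true utility of that partner. An agent with no experience can start with $\emptyset$ in every entry.

\section{Two-Sided Learning by Repetition}

Our main goal is the following form of \cite[Theorem~1]{sfm}.

\begin{theorem}\label{thm:sm}
For every $\eps \in (0,1)$, there are stationary, completely uncoupled policies, storing three partners and two utilities per agent, such that in every market and from every initial state,
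\[
\liminf_{t \to \infty} \mathbb{P}[\mu^t \in \Mst] \ge 1 - 2(n+m)\eps .
\]
In particular, given $\delta \in (0,1]$, the choice $\eps = \delta / (4(n+m))$ yields $\mathbb{P}[\mu^t \in \Mst] > 1 - \delta$ for all sufficiently large $t$.
\end{theorem}

\subsection*{The Repetition Policy}

Proposers and acceptors follow the same rule, Algorithm~\ref{alg:rep}. The \emph{state} of agent $i$ consists of
\begin{itemize}
\item a \emph{baseline} partner $b_i$, with its utility;
\item its most recent partner $y_i$, with its utility;
\item its partner $z_i$ from the timestep before that.
\end{itemize}
Any of these may be $\emptyset$. In each timestep the agent picks a \emph{target}. A proposer approaches its target. An acceptor accepts its target if that proposer has approached it, and otherwise accepts nobody. Two agents are thus matched exactly when they target each other.

\begin{algorithm}[h]
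\caption{Repetition policy of agent $i$}\label{alg:rep}
\begin{algorithmic}
\State \emph{Action selection:}
\State if $y_i = b_i$, then with probability $\eps$ \emph{experiment}: target a uniformly random agent on the other side;
\State if not experimenting, target the better of $b_i$ and $y_i$.
\medskip
\State \emph{State update:}
\State if $\mu_i^t = y_i = z_i$, set $b_i \gets \mu_i^t$;
\State set $(y_i, z_i) \gets (\mu_i^t, y_i)$.
\end{algorithmic}
\end{algorithm}

The only comparison an agent makes is between its two stored utilities, so the policy is completely uncoupled. In the Appendix we show that, for every $\eps \in (0,1)$, the baselines almost surely become a stable matching and never change again. The term $2(n+m)\eps$ accounts only for experiments still in progress.

\section{Steering Trial-and-Error Proposers}

The second result of \cite{sfm} fixes the proposers' policy to be \emph{proposer trial-and-error learning} (PTL), given in Algorithms 1a and 1b of that paper. It can be restated as follows.

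Proposer $P$ has a baseline $b_P \in \A \cup \{\emptyset\}$, and each timestep is either \emph{free} for $P$ (the content and discontent moods of \cite{sfm}) or \emph{forced} (the hopeful and watchful moods). In a free timestep, $P$ \emph{experiments} by approaching a uniformly random acceptor with probability $\eps$, or nobody with probability $\eps^2$; otherwise it plays $b_P$. The next timestep is forced exactly when $P$ has just been accepted by some $A \succ_P b_P$ or rejected by $b_P$. In a forced timestep, $P$ repeats its proposal. If it gets the same answer, then $b_P$ becomes $A$ in the first case and $\emptyset$ in the second. The baseline changes in no other way, and a forced timestep is followed by a free one.

\begin{theorem}\label{thm:aosm}
Fix a market and $\delta \in (0,1]$, and let the proposers follow PTL. For every sufficiently small $\eps > 0$, there is a stationary, completely uncoupled acceptor policy, storing two partners, two utilities, and one bit, under which $\mathbb{P}[\mu^t = \mu^*] > 1 - \delta$ for all sufficiently large $t$.
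\end{theorem}

\subsection*{The Rest-and-Search Policy}

A PTL proposer who is accepted by someone better than its baseline comes back, but it adopts that acceptor only if accepted again. An acceptor can therefore learn who wants it without taking anyone's partner: it accepts a proposer once and watches for a return.

In Algorithm~\ref{alg:search}, acceptor $A$ stores a \emph{mode} (resting or searching), a target $\tau_A$, and its most recent partner $y_A$, the last two with their utilities. The parameter $\theta \in (0,1)$ is chosen in the Appendix.

\begin{algorithm}[h]
\caption{Rest-and-search policy of acceptor $A$}\label{alg:search}
\begin{algorithmic}
\If{resting}
\State accept $\tau_A$ if $\tau_A \in S_A^t$, and otherwise nobody;
\State with probability $\theta\eps^{3/2}$, set $\tau_A \gets \emptyset$ and start searching.
\Else
\State accept a uniform element of $(S_A^t \setminus \{y_A\}) \cup \{\emptyset\}$;
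\State if $y_A \in S_A^t$ and $y_A \succ_A \tau_A$, set $\tau_A \gets y_A$;
\State with probability $\eps^{3/2}$, start resting.
\EndIf
\State set $y_A \gets \mu_A^t$.
\end{algorithmic}
\end{algorithm}

We show in the Appendix that, with high probability, searches made one at a time are best responses and lead to stability. A rare simultaneous search by all acceptors ensures that the stable matching reached is $\mu^*$.

\section{Conclusion}

We gave an elementary proof that stationary, completely uncoupled policies with limited memory can learn a stable matching when neither side knows its preferences. The simplification comes from a policy under which experiments cannot undo a stable matching. We also gave a direct proof that acceptors can obtain their optimal stable matching against trial-and-error proposers.

Both theorems of \cite{sfm} are existence statements, and we proved them with new policies; we make no claim about the acceptor policies constructed there. Like \cite{sfm}, we assume noiseless utilities and give no bound on the time to convergence. It would be interesting to know whether an equally simple rule converges in polynomial time.

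\appendix

\subsection{Finite Markov chains}

Call a set of states \emph{reachable} from $x$ if the chain started at $x$ visits it with positive probability. The proof of Theorem~\ref{thm:sm} uses only the following standard fact.

\begin{fact}
In a finite Markov chain, a set that is reachable from every state is visited almost surely.
\end{fact}

Indeed, by finiteness there are $L$ and $c > 0$ such that, from any state, the set is visited within $L$ steps with probability at least $c$. It is then avoided for $rL$ steps with probability at most $(1-c)^r$.

\stepcounter{proofno}
\subsection{Proof of Theorem \ref{thm:sm}}

Under Algorithm~\ref{alg:rep}, the agents' joint state is a finite Markov chain. For a matching $\mu$, let $[\mu]$ be the state in which $b_i = y_i = z_i = \mu_i$ for all $i$. Our first three claims show that a state $[\mu]$ with $\mu$ stable can always be reached.

\begin{claim}\label{c:settle}
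From every state, some state $[\mu]$ is reachable.
\end{claim}

\begin{proof}
Suppose nobody experiments, which has positive probability over any finite period. If $i$ and $j$ are matched in some timestep, then $i$ targeted $j$, so $j \succeq_i b_i$. After the update this still holds and $y_i = j$, so $i$ targets $j$ again. Likewise $j$ targets $i$ again. Matched pairs therefore persist, so the matching is eventually a constant $\mu$. After three timesteps of $\mu$, the state is $[\mu]$.
\end{proof}

\begin{claim}\label{c:resolve}
If $\mu'$ is obtained from $\mu$ by resolving a blocking pair, then $[\mu']$ is reachable from $[\mu]$.
\end{claim}

\begin{proof}
Let the two blocking agents experiment and target each other, and let no other experiment occur in this timestep or the next two. Each prefers the other to its baseline, so they keep targeting each other. Everyone else targets their baseline. Thus $\mu'$ occurs three times in a row, and the state becomes $[\mu']$.
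\end{proof}

The next claim is the theorem of Roth and Vande Vate \cite{rv}. We prove it by the two-stage argument of \cite{ackermann}.

\begin{claim}\label{c:path}
Every matching can be turned into a stable one by resolving finitely many blocking pairs in succession.
\end{claim}

\begin{proof}
\emph{Stage 1.} While some blocking pair contains a matched acceptor, resolve it. The sum of $1 - U_A(\mu_A)$ over the matched acceptors strictly decreases, since one term falls, one positive term may disappear, and none is added. So this stage ends, with no matched acceptor in a blocking pair.

\emph{Stage 2.} While some unmatched acceptor $A$ is in a blocking pair, resolve the one that $A$ likes best. One proposer improves and all other proposers keep their partners. Hence $A$ is now in no blocking pair, and no other matched acceptor has entered one. The proposers' total utility strictly increases, so this stage also ends, with no blocking pair left.
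\end{proof}

It remains to show that experiments do no lasting harm to a stable matching.

\begin{claim}\label{c:absorb}
Suppose the state after timestep $T$ is $[\mu]$, with $\mu$ stable. Then the baselines never change again. Moreover, for $t \ge T+3$, we have $\mu^t = \mu$ unless someone experiments at $t-1$ or $t$.
\end{claim}

\begin{proof}
Call agent $i$ \emph{away} at timestep $s > T$ if $\mu_i^s \ne \mu_i$. A baseline can move from $\mu_i$ only after $i$ is away three times in a row. We show that this never happens. Otherwise, let $s, s+1, s+2$ be the earliest such run for any agent, and let $i$ be that agent. All targets from $T+1$ through $s+2$ are then chosen with baselines $\mu$.

Any agent $k$ who is away at both $s$ and $s+1$ is unmatched at $s+1$. Indeed, $k$ cannot experiment at $s+1$, so its partner could only be its partner $\ell$ from timestep $s$, and only if $\ell \succ_k \mu_k$. But $\ell$ was also away at $s$, so it targets $k$ only if $k \succ_\ell \mu_\ell$. Then $k$ and $\ell$ would block $\mu$.

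Thus $i$ is both unmatched and away at $s+1$, so $j = \mu_i \neq \emptyset$. Agent $j$ is away whenever $i$ is, so $j$ is also unmatched at $s+1$. At $s+2$ neither can experiment, and they target each other. This contradicts the assumption that $i$ is away at $s+2$.

For the second statement, each agent $i$ receives $\mu_i$ in at least one of the timesteps $t-2$, $t-1$, $t$. From then on, while nobody experiments, $i$ and its partner (if any) target their baselines, so $i$ keeps receiving $\mu_i$.
\end{proof}

Let $T$ be the first time at which the state is $[\mu]$ for some stable $\mu$. By Claims~\ref{c:settle}--\ref{c:path} and the Fact, $T$ is almost surely finite. By Claim~\ref{c:absorb} and a union bound,
\[
\mathbb{P}[\mu^t \notin \Mst] \le \mathbb{P}[T > t-3] + 2(n+m)\eps .
\]
Letting $t \to \infty$ proves Theorem~\ref{thm:sm}. \hfill$\square$

\stepcounter{proofno}
\subsection{Proof of Theorem \ref{thm:aosm}}

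We first describe what a search is meant to compute. A profile of targets $\tau = (\tau_A)_{A \in \A}$ determines a matching $\nu = \nu(\tau)$, in which each proposer gets its favorite among the acceptors targeting it, or $\emptyset$ if there are none. A \emph{response} by $A$ replaces $\tau_A$ with $A$'s favorite element of $\{P : A \succeq_P \nu_P\} \cup \{\emptyset\}$. Call a sequence of acceptors \emph{good} if, from every profile, their successive responses end with $\nu$ stable.

\begin{claim}\label{c:good}
A uniformly random sequence of $K$ acceptors is good with probability tending to $1$ as $K \to \infty$.
\end{claim}

\begin{proof}
If $A$ is in no blocking pair of $\nu$, its response sets $\tau_A = \nu_A$ and leaves $\nu$ unchanged. So stability, once attained, persists. Otherwise its response targets its favorite blocking partner.

From any profile, let matched acceptors in blocking pairs respond until there are none. This ends because $\sum_A U_A(\tau_A)$ strictly increases. Then carry out Stage~2 of Claim~\ref{c:path}, each step of which is the effect on $\nu$ of a response. Thus stability is reachable from every profile. Apply the Fact and take a union bound over the initial profiles.
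\end{proof}

Fix $K$ so that this probability is at least $1 - \delta/8$, and put $\theta = \delta / (8m(K+1))$. Divide the timesteps $1, \dots, t$ into \emph{epochs}, the maximal intervals on which all modes are constant.

\begin{claim}\label{c:modes}
There is $N$ such that, for every sufficiently small $\eps$ and then all sufficiently large $t$, the following hold together with probability at least $1 - \delta/2$.
\begin{enumerate}
\item[(a)] Each of the last $N$ epochs has length between $\eps^{-5/4}$ and $\eps^{-7/4}$.
\item[(b)] The last $2K+1$ epochs have $0, 1, 0, \dots, 1, 0$ searchers, and these $K$ searchers form a good sequence.
\item[(c)] In some earlier epoch among the last $N$, every acceptor searches.
\end{enumerate}
\end{claim}

\begin{proof}
The modes are independent two-state Markov chains, unaffected by play. Such chains are reversible, so as $t \to \infty$ the modes read backward from $t$ converge in law to stationary copies of the same chains. Now let $\eps \to 0$, measuring time in units of $\eps^{-3/2}$. The modes and lengths of the first $N$ backward epochs converge in law to those of $m$ independent stationary continuous-time chains that start searching at rate $\theta$ and stop at rate $1$. In particular, the probability of (a) tends to $1$.

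In the limit process, everyone initially rests with probability $(1+\theta)^{-m} \ge 1 - m\theta$. When everyone rests, the next searcher is uniformly random, and it stops before another starts with probability $1/(1+(m-1)\theta) \ge 1 - m\theta$. A uniformly random sequence stays uniform when reversed, so (b) fails with probability at most $(K+1)m\theta + \delta/8 = \delta/4$. By the Fact, applied to the sequence of epochs, (c) fails with probability at most $\delta/8$ if $N$ is large. These bounds sum to less than $\delta/2$.
\end{proof}

Within an epoch, let $h_P$ be $P$'s favorite among the \emph{resting} acceptors that target $P$, or $\emptyset$ if there are none. Then
\begin{equation}\label{eq:stick}
\text{once } b_P = h_P, \text{ this persists to the end of the epoch.}
\end{equation}
Indeed, $h_P$ never rejects $P$, and an acceptor that accepts $P$ for a second consecutive time must be resting with target $P$.

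\begin{claim}\label{c:fast}
Condition on any history of modes satisfying (a). With probability tending to $1$ as $\eps \to 0$, uniformly in $t$ and in that history, the following hold over the last $N$ epochs.
\begin{enumerate}
\item[(d)] Every $P$ has $b_P = h_P$ throughout the second half of each epoch.
\item[(e)] If $A$ searches in an epoch and $A \succ_P h_P$, then $\tau_A \succeq_A P$ at the end of that epoch.
\item[(f)] No proposer experiments twice in a row, or at $t-1$ or $t$.
\end{enumerate}
\end{claim}

\begin{proof}
Take $\eps \le 1/2$, and let $c > 0$ be a small constant depending only on $n$ and $m$. Whatever the past, a free proposer plays its baseline with probability at least $1/4$ and approaches any given acceptor with probability at least $\eps/m$. A searcher makes each permitted choice, including $\emptyset$, with probability at least $1/(n+1)$.

For (d), consider any five consecutive timesteps of an epoch. With conditional probability at least $c\eps$, the following happens. After at most one timestep, $P$ is free. If then $b_P \succ_P h_P$, the acceptor $b_P$ is not resting with target $P$; it rejects $P$ twice, and the baseline becomes $\emptyset$. If now $h_P \succ_P b_P$, then $P$ approaches $h_P$ and is accepted twice. The result is $b_P = h_P$, which persists by \eqref{eq:stick}.

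For (e), suppose $b_P = h_P$ and consider any four consecutive timesteps. With conditional probability at least $c\eps$, the following happens. Acceptor $A$ accepts nobody in the first timestep, and also in the second if that one is forced for $P$. In the next timestep $P$ is free, approaches $A$, and is accepted. Then $P$ is forced to return, so $\tau_A \succeq_A P$ for the rest of the search.

Each half of an epoch contains at least $\eps^{-5/4}/20$ disjoint blocks of five timesteps when $\eps$ is small. Use the first half for (d) and the second for (e). The probability that (d) or (e) fails is at most
\[
Nn(m+1)(1 - c\eps)^{\eps^{-5/4}/20} \to 0 .
\]
The probability that (f) fails is at most $Nn\eps^{-7/4}(2\eps)^2 + 4n\eps$, which also tends to $0$.
\end{proof}

The last claim is deterministic. Its first step adapts the optimality argument of Gale and Shapley \cite{gs}. The use of best responses to select $\mu^*$ follows \cite{sfm1, sfm}.

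\begin{claim}\label{c:opt}
If $\eps$ is small and (a)--(f) hold, then $\mu^t = \mu^*$.
\end{claim}

\begin{proof}
We first show that, from the epoch in (c) onward, every resting acceptor has $\tau_A \succeq_A \mu^*_A$. This is vacuous in that epoch. In any epoch where it holds, we have
\begin{equation}\label{eq:below}
\mu^*_P \succeq_P h_P \quad \text{for all } P,
\end{equation}
since otherwise $(P, h_P)$ would block $\mu^*$. A searcher $A$ with $\mu^*_A = P \ne \emptyset$ is not $h_P$, so \eqref{eq:below} gives $A \succ_P h_P$. By (e), it ends the epoch with $\tau_A \succeq_A \mu^*_A$. The property therefore passes to the next epoch.

Next, consider one of the $K$ epochs in (b) in which a single acceptor $A$ searches. Let $\nu$ be the matching determined by the targets in the preceding epoch, and put
\[
W = \{P : A \succeq_P \nu_P\} = \{P : A \succ_P h_P\}.
\]
By (e), $A$ ends with a target at least as good as every member of $W$. If $P \notin W$, then $h_P = \nu_P \succ_P A$. By (d) and \eqref{eq:stick}, $b_P = \nu_P$ throughout this epoch and the second half of the preceding one. During that time $P$ approaches $A$ only by experimenting, so by (f) never twice in a row. Hence $P$ does not become $A$'s target, and the search is exactly a response by $A$.

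The $K$ searchers form a good sequence, so the matching $\nu$ of the last epoch is stable. In that epoch $\nu_P = h_P$ for all $P$. If $\nu \ne \mu^*$, then acceptor-optimality gives an $A$ with $P = \mu^*_A \succ_A \nu_A$. By \eqref{eq:below} we also have $A \succ_P \nu_P$, contradicting the stability of $\nu$. So $\nu = \mu^*$.

Finally, by (d), each $P$ has baseline $\mu^*_P$ at $t-1$ and $t$, and this acceptor (if any) is resting with target $P$. By (f), timestep $t-1$ is either forced for $P$ or gives $P$ its baseline outcome. In both cases $t$ is free, so by (f) again $P$ plays its baseline and receives $\mu^*_P$.
\end{proof}

Choose $\eps$ small enough that Claims~\ref{c:modes} and \ref{c:opt} apply and the failure probability in Claim~\ref{c:fast} is less than $\delta/2$. Then $\mathbb{P}[\mu^t = \mu^*] > 1 - \delta$ for all sufficiently large $t$, which proves Theorem~\ref{thm:aosm}. \hfill$\square$

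\end{document}
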